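# On the Memory Cost of Optimizing Margin Semi-variance in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Ai, Zhang and Gao proposed to train classifiers by making the margin semi-variance small relative to the average margin. Their algorithm revisits the whole sample in every iteration, whereas the older margin variance can be optimized from a covariance matrix. We determine how far this dependence on the sample can be reduced for linear classifiers in a single pass.

Consider $n$ examples with $O(\log n)$-bit integer coordinates, arriving in worst-case order, in dimension $8\lceil\log_2 n\rceil\le d\le n$. With unrestricted computation and free random bits, minimizing the ratio of semi-variance to squared average margin within a factor $1+\epsilon\le2$ takes
$$\min\big\{nd,\ \ d^{3/2}\sqrt n/\epsilon,\ \ d^{5/2}\sqrt{n/\epsilon}\big\}$$
bits of memory. The lower and upper bounds match up to powers of $\log n$. For the same dimensions and $\epsilon\le1/2$, we also show that a reweighted subsample preserving every semi-variance within $1\pm\epsilon$ needs $\min\{n,d\sqrt n/\epsilon\}$ examples in the worst case, and that this many suffice, again up to powers of $\log n$.

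## 1 Introduction

Margin distribution methods replace the minimum margin by statistics of all training margins. Gao and Zhou [2013] related the error of boosting to the average margin and margin variance, and Zhang and Zhou [2014] built a learning machine on these two statistics. Since variance also penalizes large margins, Qian et al. [2022] replaced it by the *semi-variance*, which counts only deviations below the average. They proved a generalization bound led by the ratio of semi-variance to squared average margin, and derived the MSVMAv algorithm from it.

This replacement has a computational price. The margin variance of every linear classifier is determined by $O(d^2)$ numbers, which can be collected in one pass. MSVMAv instead examines all $n$ examples in each iteration, to find those below the current average. We ask whether a compact summary could serve semi-variance as the covariance matrix serves variance.

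Existing results on data summaries leave this open. Dagan et al. [2019] proved $\Omega(d^2)$ memory bounds for linear prediction. Andoni et al. [2020] showed that relative approximation of the hinge loss needs space linear in $n$ in dimension two or more. Relative-error coresets for one-sided losses usually assume a bound on an imbalance parameter $\mu$ [Munteanu et al., 2018]. For the squared positive part, the best such result we know keeps $\widetilde O(\mu d/\epsilon^2)$ examples [Munteanu and Omlor, 2024]. In our setting $\mu$ is the largest ratio of variance to semi-variance. One outlier among otherwise identical examples makes $\mu=n$, so this gives no worst-case compression.

We show that the answer lies strictly between those for variance and for hinge loss. For $8\lceil\log_2n\rceil\le d\le n$, and up to powers of $\log n$, our contributions are the following.

- We construct samples on which every one-pass $(1+\epsilon)$-approximate minimizer of the ratio needs $\min\{nd,\ d^{3/2}\sqrt n/\epsilon,\ d^{5/2}\sqrt{n/\epsilon}\}$ bits. For constant $\epsilon$, this is the geometric mean of the sizes of the covariance matrix and the sample.
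- We match this bound for all $0<\epsilon\le1$, for inputs with $O(\log n)$-bit integer coordinates, when computation and random bits are free. No assumption on $\mu$ is needed.
- We prove that the worst-case coreset size for semi-variance is $\min\{n,d\sqrt n/\epsilon\}$ for $0<\epsilon\le1/2$.

We know of no earlier worst-case upper bound for these problems that is sublinear in $n$, and of no earlier lower bound that is polynomial in $n$.

Section 2 fixes the model, and Section 3 states the main theorems. Section 4 describes the algorithms, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

Let $S_n=\{(x_1,y_1),\dots,(x_n,y_n)\}\subset\mathbb R^d\times\{\pm1\}$. Put $z_i=y_ix_i$ and $\bar z=\frac1n\sum_iz_i$. Write $t_+=\max(t,0)$ and $\varphi(t)=t_+^2$, and apply scalar functions to vectors coordinatewise. The empirical average margin and margin semi-variance of $w$ are
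$$\hat\theta_w=\langle w,\bar z\rangle,\qquad \widehat{\rm SV}(w)=\frac1n\sum_{i=1}^n\varphi\big(\hat\theta_w-\langle w,z_i\rangle\big).$$
For $\bar z\ne0$, we study the objective
$$\rho(w)=\widehat{\rm SV}(w)/\hat\theta_w^2\qquad(\hat\theta_w>0).$$
We call $w$ *$\epsilon$-optimal* if $\hat\theta_w>0$ and $\rho(w)\le(1+\epsilon)\min\rho$.

This objective is the empirical form of Eqn. (2), and of the leading term of Theorem 1, in Qian et al. [2022]. Their Section 4 also displays a variant on the unit sphere with an unsquared denominator. Summaries that approximate $\widehat{\rm SV}$ everywhere serve both versions, while our memory lower bound is for $\rho$.

Let $A$ be the matrix with rows $a_i=\bar z-z_i$, and let $\Phi(v)=\|v_+\|^2$, where $\|\cdot\|$ is the Euclidean norm. Then $n\widehat{\rm SV}(w)=\Phi(Aw)$. By scale invariance, minimizing $\rho$ amounts to minimizing $\Phi(Aw)$ subject to $\hat\theta_w=1$. This is a convex quadratic program, and its minimum is attained.

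**Definition 1.** A *one-pass learner with memory $M$* knows $n,d,\epsilon$ and reads the examples once, in the given order. Coordinates are integers of absolute value at most $n^5$. The learner carries at most $M$ bits from one example to the next. It has unrestricted computation and a read-only random tape independent of the input. On every input with $\bar z\ne0$, it must return an $\epsilon$-optimal classifier with probability at least $2/3$.

**Definition 2.** An *$\epsilon$-coreset* is a vector $\omega\in\mathbb R^n$ such that
$$\Big|\frac1n\sum_i\omega_i\,\varphi\big(\hat\theta_w-\langle w,z_i\rangle\big)-\widehat{\rm SV}(w)\Big|\le\epsilon\,\widehat{\rm SV}(w)\quad\text{for all }w\in\mathbb R^d.$$
Its size is the number of nonzero weights. The exact mean $\bar z$ is kept alongside it.

Throughout, $L=\lceil\log_2n\rceil$, and $n$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change between occurrences. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide only constants and fixed powers of $L$.

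## 3 Theoretical Analysis

Semi-variance differs from a squared hinge loss in that its threshold is the sample's own average. This has the following consequence.

**Lemma 1.** *Every $v=Aw$ satisfies $\|v\|\le\|v\|_1\le2\sqrt n\,\|v_+\|$.*

*Proof.* The entries of $v$ sum to zero, so $\|v\|_1=2\|v_+\|_1$. Now apply the Cauchy–Schwarz inequality. ∎

Margins above the average are therefore controlled, but only within a factor of order $\sqrt n$. Our main theorem gives the resulting memory cost.

**Theorem 1.** *Let $8L\le d\le n$ and $0<\epsilon\le1$. The least memory of a one-pass learner is*
$$\widetilde\Theta\Big(\min\Big\{nd,\ \frac{d^{3/2}\sqrt n}{\epsilon},\ d^{5/2}\sqrt{\frac n\epsilon}\Big\}\Big).$$

In particular, no one-pass summary of $\mathrm{poly}(d,\log n)$ bits supports even a factor-two minimization. With variance in place of semi-variance, $O(d^2L)$ bits give the exact optimum. The theorem also shows that the dependence on accuracy changes from $1/\epsilon$ to $1/\sqrt\epsilon$ at $\epsilon=d^{-2}$, unless the bound has already reached $nd$.

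If the summary must consist of examples, the answer takes a different form.

**Theorem 2.** *Let $8L\le d\le n$ and $0<\epsilon\le1/2$. Every sample of $n$ points in $\mathbb R^d$ has an $\epsilon$-coreset with nonnegative weights and size $\widetilde O(\min\{n,d\sqrt n/\epsilon\})$. For some samples, every $\epsilon$-coreset has size $\widetilde\Omega(\min\{n,d\sqrt n/\epsilon\})$, even if negative weights are allowed.*

Both lower bounds come from one construction, given in Appendix A. A classifier selects a group of $s$ examples and pushes the other groups above the average margin by a total amount $O(\sqrt{ns})$. A further $\Theta(n)$ examples restore the average, and they add only $O(s)$ to $\Phi$. The selected group therefore remains visible in the objective. For Theorem 1, each example also carries about $d/2$ hidden bits, and near-optimal classifiers reveal the Fourier coefficients of these bits within each group.

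Decoding through Fourier analysis on the cube is due to Li, Wang and Woodruff [2021], for subspace sketches. Li [2026] strengthened their bound in the dimension, and our use of many bits per cube vertex is in the same spirit. Appending examples that steer the optimizer toward hidden data appears in Andoni et al. [2020].

## 4 The One-Pass Approaches

We now give the upper bounds. Keeping the sample accounts for the first term in each theorem. That term is the minimum when $\epsilon\le1/n$, so we assume $\epsilon\ge1/n$.

### 4.1 Filtering and Halving

The average margin is unknown until the pass ends. We therefore work with $\tilde z_i=(z_i,1)$, using
$$(Aw)_i=\langle\tilde z_i,(-w,\hat\theta_w)\rangle .$$
A *bucket* with current content $Q$ rejects example $i$ if $\tilde z_i=\sum_{k\in Q}c_k\tilde z_k$ for some $\|c\|\le1$. Otherwise it stores the example.

> **Algorithm 1: Filtering and Halving**
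>
> **Input:** the stream $S_n$ and an integer $T$.
>
> 1. Create $T$ empty buckets on each level $j=0,\dots,2L-1$, and maintain $\sum_iz_i$.
> 2. Send each new example to level $0$.
> 3. On level $j$, offer the example to the buckets in turn. If one stores it, give it weight $\omega_i=2^j$ and stop.
> 4. If all $T$ buckets reject it, send it to level $j+1$ with probability $1/2$, and discard it otherwise. Examples sent to level $2L$ are discarded. Discarded examples have weight zero.
>
> **Output:** a minimizer of $\sum_i\omega_i\varphi(1-\langle w,z_i\rangle)$ subject to $\hat\theta_w=1$.

**Theorem 3.** *Let $d\le n$ and $1/n\le\epsilon\le1$. On inputs as in Definition 1, Algorithm 1 stores $O(TdL^2)$ examples. Each of the following holds with probability at least $0.9$.*

*(a) If $T\ge CL^3\sqrt n/\epsilon$, then $\omega$ is an $\epsilon$-coreset.*

*(b) If $T\ge CL^3\sqrt{nd/\epsilon}$, then the output is $\epsilon$-optimal.*

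*For arbitrary real inputs, an offline version has the same guarantees and stores $O(TdL)$ examples.*

Part (a) gives the upper bound of Theorem 2. Since an example takes $O(dL)$ bits, part (b) gives the third term of Theorem 1. The algorithm runs in polynomial time.

The bucket test follows Woodruff and Yasuda [2022], and the use of successive layers follows Varadarajan and Xiao [2012]. The proof, in Appendix B, uses the covering method of Rudelson and Vershynin [2008].

### 4.2 Linear Sketching

For the middle term we store linear combinations of examples. Take independent uniform signs $\sigma_{ji}$, and set
$$I_0=[n],\qquad I_{j+1}=\{i\in I_j:\sigma_{ji}=1\}.$$
With probability at least $1-1/n$, the set $I_{2L}$ is empty. In that case, telescoping gives
$$\Phi(v)=-\sum_{j<2L}2^j\sum_{i\in I_j}\sigma_{ji}\varphi(v_i)\quad\text{for all }v.\tag{1}$$
This is the recursive subsampling scheme of Indyk and Woodruff [2005] and Braverman and Ostrovsky [2013].

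On each level we estimate the entries of $v$ by sparse recovery, followed by a linear correction. We then shift the estimates downward, so that almost all examples above the average margin contribute no error.

**Theorem 4.** *Let $d\le n$ and $1/n\le\epsilon\le1$. In the model of Definition 1, one pass and $O(d^{3/2}\sqrt nL^5/\epsilon)$ bits suffice to estimate $\widehat{\rm SV}(w)$ within a factor $1\pm\epsilon$, simultaneously for all $w$, with probability at least $0.9$.*

The proof is in Appendix C. Approximately minimizing the estimate on $\hat\theta_w=1$, with $\epsilon$ reduced by a constant factor, gives the middle term of Theorem 1. We do not claim that this minimization takes polynomial time.

## 5 Conclusion

We have determined, up to logarithmic factors and for $8L\le d\le n$, the one-pass memory needed to optimize margin semi-variance and the size of its coresets. For $d$ polylogarithmic in $n$ and constant accuracy, both grow like $\sqrt n$.

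These results concern the empirical objective on worst-case inputs. They do not bound the memory of multi-pass methods such as MSVMAv, or of learners that receive random-order data. Both settings remain open, as does the question of attaining the middle term of Theorem 1 in polynomial time.

# Appendix

## A Proofs of the Lower Bounds

We may assume $d\le n/8$, since leaving the other coordinates unused changes the bounds only by constants. We may also assume $\epsilon\ge1/n$, since the claimed bounds do not grow below that value.

### A.1 The Hard Samples

The construction has two parameters: a power of two $s=2^r\le n/L^5$, and a real number $B_0\in[1,d/(8L)]$. Put
$$p=\lfloor d/2\rfloor,\quad G=\Big\lfloor\frac{\sqrt{n/s}}{100L^2}\Big\rfloor,\quad B=\min\Big\{\lfloor B_0\rfloor,\Big\lfloor\frac n{8Gs}\Big\rfloor\Big\},\quad N=BGs.$$
Then $G,B\ge1$, $r+2\le L$, $N\le n/8$, and
$$N=\Omega\big(\min\{n,\ B_0\sqrt{ns}/L^2\}\big).\tag{2}$$

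Reserve the first coordinate, $B$ *address blocks* of $1+L+r$ coordinates each, and $p$ *payload* coordinates. This uses at most $1+d/4+d/2\le d$ coordinates. Fix distinct vectors $\kappa_1,\dots,\kappa_{2G}\in\{\pm1\}^L$. The matrix $A$ has three kinds of rows, in this order.

1. There are $2N$ *data rows*, indexed by $i=(b,c,u)\in[B]\times[2G]\times\{0,1\}^r$. Row $i$ equals $(1,\kappa_c,u)$ in address block $b$, has payload $\beta_i$, and vanishes elsewhere. We require $\beta_{b,c+G,u}=-\beta_{b,c,u}$ for $c\le G$. The $s$ rows sharing $(b,c)$ form a *group*.
2. There are $n'=n-2N-2d\ge n/2$ *balancing rows*. Each equals $-1/n'$ times the sum of the data rows, so its payload is zero.
3. There are $2d$ *control rows*, which form opposite pairs and are specified below.

The rows sum to zero. Let $e_k$ denote the standard basis vectors, and take examples with $z_i=e_1-a_i$. Then $\bar z=e_1$ and $\hat\theta_w=w_1$, and the matrix of Section 2 is exactly $A$.

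A *query* is a tuple $(b,c,h,t)\in[B]\times[G]\times\{0,1\}^r\times[-1,r]$.

**Lemma 2.** *For each query there is a vector $\xi$, supported on the address coordinates, for which the values $\alpha_i=\langle a_i,\xi\rangle$ on data rows satisfy:*

- *$\alpha_i=\langle u,h\rangle-t$ if $i=(b,c,u)$;*
- *$-2L^2\le\alpha_i\le-1$ in the other groups of block $b$;*
- *$\alpha_i=-1/B$ in the other blocks.*

*The balancing rows contribute a total $\Gamma\le s/100$ to $\Phi(A\xi)$.*

*Proof.* In block $b$, take
$$\xi=\Big(-t-\frac{(r+2)L}2,\ \frac{r+2}2\kappa_c,\ h\Big).$$
In every other block, take $(-1/B,0,0)$. Row $(b,c',u)$ then has value $\langle u,h\rangle-t-(r+2)\Delta$, where $\Delta$ is the Hamming distance between $\kappa_c$ and $\kappa_{c'}$. This gives the three claims.

Moreover, $\sum_i|\alpha_i|\le4L^2Gs+2N/B\le6L^2Gs\le0.06\sqrt{ns}$. Hence $\Gamma\le(\sum_i|\alpha_i|)^2/n'\le s/100$. ∎

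**Lemma 3.** *On the integers $0\le k\le r$, the function $(-1)^k$ is a linear combination of*

*(i) the functions $(k-t)_+$ with integer $t\in[-1,r]$, with coefficients of total absolute value at most $4L$;*

*(ii) the functions $\varphi(k-t)$ with $t\in[-1,r]$, with coefficients of total absolute value at most $16L$.*

*Proof.* We have $(-1)^k=\mathbb I[k\ge0]+2\sum_{t=1}^r(-1)^t\,\mathbb I[k\ge t]$. For integers $k$ and $t$,
$$\mathbb I[k\ge t]=(k-t+1)_+-(k-t)_+=2\varphi(k-t+1)-4\varphi(k-t+\tfrac12)+2\varphi(k-t).$$
Substituting each expression proves the corresponding claim. ∎

### A.2 Lower Bound in Theorem 2

Set all payloads and control rows to zero. Take $B_0=d/(8L)$, and let $s$ be the largest power of two not exceeding
$$\max\Big\{1,\ \min\Big\{\frac1{512\epsilon^2L^6},\ \frac n{L^5}\Big\}\Big\}.$$
By (2), $N=\widetilde\Omega(\min\{n,d\sqrt n/\epsilon\})$.

Let $\omega$ be an $\epsilon$-coreset. For the vector equal to $(-1,0,0)$ in every block, only the balancing rows are positive. Their total weight therefore lies between $(1-\epsilon)n'$ and $(1+\epsilon)n'$.

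Fix a group $(b,c)$ with $c\le G$, and write $\omega_u$ for its weights. Lemma 2 gives, for all $h$ and $t$,
$$\Big|\sum_u(\omega_u-1)\varphi(\langle u,h\rangle-t)\Big|\le\epsilon\big(s(r+1)^2+2\Gamma\big)\le\epsilon sL^2.$$

If $s=1$, the first inequality at $t=-1$ gives $|\omega_u-1|\le1.02\epsilon<1$. Hence $\omega_u\ne0$.

If $s>1$, Lemma 3(ii) and Parseval's identity give
$$\sum_u(\omega_u-1)^2=\frac1s\sum_h\Big(\sum_u(\omega_u-1)(-1)^{\langle u,h\rangle}\Big)^2\le256\epsilon^2s^2L^6\le\frac s2.$$

In either case, at least half of the group has nonzero weight. The coreset therefore has size at least $N/2$. ∎

### A.3 Lower Bound in Theorem 1

The payloads with $c\le G$ now form a *table* $\beta\in\{\pm1\}^{N\times p}$. We use only queries with integer $t$, of which there are $N(r+2)\le nL$.

Fix $\lambda>0$ such that $10\sqrt\lambda$ is an integer and $\sqrt\lambda\le n$. For a query and $\eta\in\mathbb R^p$, define
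$$\Psi(\eta)=\sum_{\text{data rows }i}\varphi(\alpha_i+\langle\beta_i,\eta\rangle)+\Gamma+\lambda\|\eta\|^2.$$
Its gradient at zero is
$$\gamma=2\sum_u(\langle u,h\rangle-t)_+\,\beta_{b,c,u}.$$

**Lemma 4.** *For each table and query there is a valid input whose first $2N$ examples depend only on the table, and whose other examples depend only on the query. Any $\epsilon$-optimal classifier for this input yields a vector $\eta$ with $\Psi(\eta)\le(1+3\epsilon)\min\Psi$.*

*Proof.* Use the control rows $\pm n^2(e_k-\xi_ke_1)$ for each address coordinate $k$, and $\pm\sqrt\lambda\,e_k$ for each payload coordinate $k$. Let the remaining control rows be zero. Multiplying all examples by $10n'B$ makes their coordinates integers bounded by $n^5$. It does not change $\rho$, so we argue without this factor.

Normalize a classifier as $w=(1,\xi',\eta)$, ignoring unused coordinates. Since $\varphi(x)+\varphi(-x)=x^2$,
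$$n\rho(w)=F(\xi',\eta)+n^4\|\xi'-\xi\|^2+\lambda\|\eta\|^2,$$
where $F$ is the contribution of the data and balancing rows. At $\xi'=\xi$ this equals $\Psi(\eta)$. Thus $n\min\rho\le\min\Psi$.

The address part of each data or balancing row has norm at most $\sqrt{2L}$. Therefore
$$\sqrt{F(\xi,\eta)}\le\sqrt{F(\xi',\eta)}+\sqrt{2Ln}\,\|\xi'-\xi\|.$$
The Cauchy–Schwarz inequality now gives
$$\Psi(\eta)\le(1+2L/n^3)\,n\rho(w)\le(1+\epsilon)\,n\rho(w).$$
The claim follows from $(1+\epsilon)^2\le1+3\epsilon$. ∎

For a sufficiently large constant $C_0$, call a table *good* if it satisfies the following conditions.

- **(G1)** $\sum_{i\in I}\langle\beta_i,\eta\rangle^2\le C_0(p+|I|L)\|\eta\|^2$ for every set $I$ of data rows and every $\eta$.
- **(G2)** $|\langle\beta_i,\beta_k\rangle|\le C_0\sqrt{pL}$ whenever $i$ and $k$ lie in different blocks.
- **(G3)** $\|\gamma\|^2\le C_0spL^3$ for every query.

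At least half of all tables are good. Indeed, a random $k\times p$ sign matrix has operator norm at most $C(\sqrt k+\sqrt p+x)$ with probability at least $1-2e^{-x^2}$ [Vershynin, 2018, Theorem 4.4.5]. Take $x^2=3k\ln n$, and sum over $k$ and over the at most $n^k$ sets of $k$ table rows. This gives (G1) with probability $1-o(1)$, since the negated copies cost only a factor of two. Hoeffding's inequality and union bounds give (G2), and give (G3) coordinate by coordinate, with probability $1-o(1)$.

**Counting argument.** Run $k_0=\lceil CL\rceil$ independent copies of a learner with memory $M$. For each table, with probability at least $1/2$, a strict majority of the copies succeeds on every query. This follows from Hoeffding's inequality and a union bound. By averaging, we can fix the random tapes so that this holds for a family $\mathcal B$ of at least $2^{Np}/4$ good tables.

The $k_0M$ bits held after the first $2N$ examples determine all outputs on all queries. We will show that these outputs are consistent with at most $2^{Np}e^{-Np/300}$ members of $\mathcal B$. It follows that $2^{k_0M}\ge e^{Np/300}/4$, and hence
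$$M=\Omega(Np/L).\tag{3}$$
We prove the count for two choices of parameters.

**Case 1: single examples.** This case applies to every $\epsilon\le1$. Take
$$s=1,\qquad \sqrt\lambda=\frac{\lfloor\sqrt p\rfloor}{10},\qquad B_0=\max\Big\{1,\min\Big\{\frac{\sqrt{p/L}}{C_0},\frac d{8L}\Big\}\Big\}.$$
Then $p/400\le\lambda\le p/100$.

Select row $i$ by the query with $t=-1$, so that $\alpha_i=1$. At $\eta_0=-\beta_i/p$, no data row is positive:

- Row $i$ has value zero.
- Every other row $k$ of its block has $\alpha_k\le-1$ and $|\langle\beta_k,\eta_0\rangle|\le1$.
- If other blocks exist, their rows satisfy $|\langle\beta_k,\eta_0\rangle|\le C_0\sqrt{L/p}\le1/B$ by (G2).

Thus $\min\Psi\le\Gamma+\lambda/p\le1/50$. A successful copy returns $\eta$ with $\Psi(\eta)\le4/50$, and so
$$\langle\beta_i,\eta\rangle\le-\tfrac12,\qquad\|\eta\|^2\le32/p.$$

For a fixed $\eta$ satisfying the second inequality, Hoeffding's inequality shows that at most $2^pe^{-p/256}$ sign vectors satisfy the first. Since $p\ge4L$, the outputs leave at most $k_02^pe^{-p/256}\le2^pe^{-p/300}$ candidates for each table row. This is the required count.

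By (2) and (3), $M=\widetilde\Omega(d^{3/2}\sqrt n)$. This proves the lower bound whenever $\epsilon>1/(2L^{12})$ or $d>n/L^5$.

**Case 2: groups.** Now let $\epsilon\le1/(2L^{12})$ and $d\le n/L^5$. Let $s$ be the largest power of two not exceeding $\min\{p/(\epsilon L^{12}),\ n/L^5\}$. Then $s\ge p$. Take
$$\sqrt\lambda=\big\lceil\sqrt{sL^7}\,\big\rceil,\qquad B_0=\min\big\{\sqrt{s/p},\ d/(8L)\big\}.$$
Fix a query and a table in $\mathcal B$, and write
$$\Psi(\eta)=\Psi(0)+\langle\gamma,\eta\rangle+\lambda\|\eta\|^2+E(\eta).$$
Convexity of $\varphi$ gives $E\ge0$, and Lemma 2 gives $\Psi(0)\le sL^2$. Put $\eta_0=-\gamma/(2\lambda)$. By (G3) and $B^2\le s/p$,
$$\|\eta_0\|^2\le\frac{C_0p}{4sL^{11}}\le\frac1{2C_0LB^2}.$$

We first bound $E(\eta_0)$. Let $I$ be the set of unselected data rows with $|\langle\beta_i,\eta_0\rangle|>1/B$. By (G1),
$$\frac{|I|}{B^2}\le C_0(p+|I|L)\|\eta_0\|^2\le\frac{p+|I|L}{2LB^2},$$
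so $|I|\le p/L$. Every unselected row has $\alpha_i\le-1/B$, so unselected rows outside $I$ contribute nothing to $E(\eta_0)$. Any row contributes at most $\langle\beta_i,\eta_0\rangle^2$, because $\varphi'$ is $2$-Lipschitz. Applying (G1) to $I$ together with the selected group gives
$$E(\eta_0)\le3C_0sL\|\eta_0\|^2.$$

A successful copy returns $\eta$ with $\Psi(\eta)\le\Psi(\eta_0)+3\epsilon\Psi(0)$. Completing the square and using $E(\eta)\ge0$, we obtain
$$\lambda\|\eta-\eta_0\|^2\le E(\eta_0)+3\epsilon sL^2.$$
Multiplying by $4\lambda$ and using our choices of $\lambda$ and $s$,
$$\|2\lambda\eta+\gamma\|^2\le\frac{3C_0sL}\lambda\|\gamma\|^2+12\epsilon\lambda sL^2\le\frac{Csp}{L^3}=:\delta^2.$$

So a majority of the estimates $-2\lambda\eta$ lie within $\delta$ of $\gamma$. Choose an estimate lying within $2\delta$ of a majority of the estimates. One exists, and it lies within $3\delta$ of $\gamma$.

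Fix a group $(b,c)$. By Lemma 3(i), combining the chosen estimates over $t$ approximates each Fourier coefficient $\sum_u(-1)^{\langle u,h\rangle}\beta_{b,c,u}$ within $6L\delta$. Inverting the Fourier transform gives vectors $\hat\beta_u$. By Parseval's identity,
$$\sum_u\|\hat\beta_u-\beta_{b,c,u}\|^2\le36L^2\delta^2\le sp/4.$$

Taking signs in all groups recovers the table with at most $Np/4$ wrong entries. A Hamming ball of this radius contains at most $2^{Np}e^{-Np/8}$ tables, which gives the required count.

It remains to evaluate (2). If $n/L^5$ is the smaller term in the choice of $s$, then $N=\widetilde\Omega(n)$. Otherwise $s=\widetilde\Theta(d/\epsilon)$, and
$$N=\widetilde\Omega\big(\min\{n,\ \sqrt{nd}/\epsilon,\ d^{3/2}\sqrt{n/\epsilon}\}\big).$$
Together with (3), this completes the proof. ∎

## B Proof of Theorem 3

We use two standard inequalities [Ledoux and Talagrand, 1991]. Let $\sigma$ be a uniform sign vector. Let $\mathcal F$ be a set of vectors of dimension at most $n$ and norm at most $R$, with Euclidean covering numbers $\mathcal N(t)$. The contraction principle and the truncated Dudley bound state, for $0<\alpha\le R$, that
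$$\mathbb E\sup_{f\in\mathcal F}\langle\sigma,|f|\rangle\le\mathbb E\sup_{f\in\mathcal F}\langle\sigma,f\rangle,\qquad \mathbb E\sup_{f\in\mathcal F}|\langle\sigma,f\rangle|\le C\Big(\alpha\sqrt n+\int_\alpha^R\!\sqrt{\ln(2\mathcal N(t))}\,dt\Big).$$

**Bucket size.** Call a stored vector a *pivot* if it was outside the span of the bucket when it arrived. On the span of the final content, start with the operator $\Sigma=\sum\tilde z\tilde z^\top$, summed over all pivots. Its determinant is the Gram determinant of linearly independent integer vectors, so it is at least one.

Now add the other stored vectors to $\Sigma$ in arrival order. Let $\tilde z$ be the next one. Any representation of $\tilde z$ by the pivots and the earlier vectors puts zero coefficients on later pivots, by linear independence. Since $\tilde z$ was stored, the coefficient vector has norm greater than one. Thus $\tilde z^\top\Sigma^{-1}\tilde z>1$, and adding $\tilde z\tilde z^\top$ at least doubles the determinant. The final determinant is at most $n^{O(d)}$, so a bucket holds $O(dL)$ vectors.

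In the offline version, each bucket stores a maximum-volume basis chosen from the vectors offered to it. This has at most $d+1$ members. By Cramer's rule, each rejected vector is a combination of them with coefficients in $[-1,1]$. The rest of the proof uses only this property, which both versions have.

**One halving step.** Let $I_j$ be the set of examples reaching level $j$. Let $Q_j\subseteq I_j$ be those stored there, and $R_j=I_j\setminus Q_j$. Both sets are determined by $I_j$. We have $I_{j+1}=\{i\in R_j:\sigma_{ji}=1\}$ for fresh uniform signs $\sigma_{ji}$.

For $f\in\mathbb R^n$, define
$$W_j[f]=\sum_{k<j}2^k\sum_{i\in Q_k}f_i+2^j\sum_{i\in I_j}f_i.$$
Then $W_0[f]=\sum_if_i$, and
$$W_{j+1}[f]-W_j[f]=2^j\sum_{i\in R_j}\sigma_{ji}f_i.\tag{4}$$
With probability at least $1-1/n$, the set $I_{2L}$ is empty, and then $W_{2L}[f]=\sum_i\omega_if_i$.

Let $K=\{Aw:\Phi(Aw)\le1\}$ and $X_j=\sup_{v\in K}W_j[|v|]$. Lemma 1 gives $X_0\le2\sqrt n$.

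Each $i\in R_j$ was rejected by $T$ disjoint buckets. Averaging its $T$ representations gives $\tilde z_i=T^{-1}\sum_{k\in Q_j}c_{ik}\tilde z_k$ with $|c_{ik}|\le1$. Write $c_k=(c_{ik})_{i\in R_j}$. Since $v_i$ is a linear function of $\tilde z_i$,
$$2^jv_{R_j}\in\frac{X_j}T\,\mathrm{conv}\{\pm c_k:k\in Q_j\}\qquad\text{for every }v\in K.\tag{5}$$

Condition on the signs of the earlier levels. By (4), (5), contraction and the sub-Gaussian maximal inequality, the conditional expectation of $X_{j+1}$ is at most
$$X_j\big(1+\sqrt{2n\ln(2n)}/T\big).$$
In both parts of the theorem $T\ge CL^3\sqrt n$. Hence $\mathbb EX_j\le4\sqrt n$ for all $j\le2L$, and the sum $X=\sum_{j<2L}X_j$ satisfies
$$\mathbb EX\le8L\sqrt n.\tag{6}$$

**Part (a).** Again condition on the earlier levels, and put $\chi=X_j/T$. We cover the set in (5) by Maurey's sampling argument. Each of its points is the expectation of a random vector of the form $\pm\chi c_k$. By Hoeffding's inequality, some average of $\lceil2\chi^2t^{-2}\ln(4n)\rceil$ such vectors is within $t$ of it in every coordinate. For $t\le2\chi$, the logarithm of the $\ell_\infty$ covering number is therefore at most $C\chi^2L^2/t^2$.

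For $v,v'\in K$, the inequality $|\varphi(a)-\varphi(b)|\le(a_++b_+)|a-b|$ gives
$$\big\|2^j(\varphi(v)-\varphi(v'))_{R_j}\big\|\le2\,\big\|2^j(v-v')_{R_j}\big\|_\infty.$$
So $\{2^j\varphi(v)_{R_j}:v\in K\}$ has radius at most $2\chi$, and its Euclidean covering numbers obey the same bound with a larger constant. Dudley's bound with $\alpha=\chi/\sqrt n$ shows that
$$\sup_{v\in K}\big|W_{j+1}[\varphi(v)]-W_j[\varphi(v)]\big|$$
has conditional expectation at most $C\chi L^2$.

Summing over levels and using (6),
$$\mathbb E\sup_{v\in K}\big|W_{2L}[\varphi(v)]-\Phi(v)\big|\le CL^3\sqrt n/T\le\epsilon/100.$$
By Markov's inequality and homogeneity, $\omega$ is an $\epsilon$-coreset with probability at least $0.99-1/n$. Here we use that $\Phi(Aw)=0$ forces $Aw=0$, by Lemma 1.

**Part (b).** Let $w^*$ be optimal with $\hat\theta_{w^*}=1$, and let $\hat w$ be the output. By the proof of (a), $\omega$ is a $\frac12$-coreset with probability at least $0.99-1/n$. In that case $\Phi(A\hat w)\le3\Phi(Aw^*)$, which settles the case $\Phi(Aw^*)=0$.

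Otherwise, rescale the affine set $\mathcal V=\{Aw:\hat\theta_w=1\}$ so that the image $v^*$ of $w^*$ has $\Phi(v^*)=1/3$. The image $\hat v$ of $\hat w$ then lies in $K\cap\mathcal V$.

Checking the signs of $a$ and $b$ shows that
$$\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\ge(a_+-b_+)^2.$$
With first-order optimality of $v^*$, this gives
$$\Phi(v)-\Phi(v^*)\ge\|v_+-v^*_+\|^2\qquad(v\in\mathcal V).\tag{7}$$

Fix an $n^{-5}$-net of $K\cap\mathcal V$. By Lemma 1, it can be chosen with $e^{O(dL)}$ points. For a net point $v$, let $f=\varphi(v)-\varphi(v^*)$. By (5),
$$\|2^jf_{R_j}\|\le\frac{2X_j}T\|v_+-v_+^*\|.$$

Apply Hoeffding's inequality conditionally to (4), and take a union bound over levels and net points. Also apply Markov's inequality to (6). With probability at least $0.98$, every net point satisfies
$$\big|W_{2L}[f]-W_0[f]\big|\le\frac{CX\sqrt{dL}}T\|v_+-v_+^*\|\le\frac{\sqrt\epsilon}{10}\|v_+-v_+^*\|.$$
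All weights are at most $4n^2$, and $\|\varphi(v)-\varphi(v')\|_1\le2\|v-v'\|$ on $K$. The bound therefore extends to all of $K\cap\mathcal V$ with an added $O(n^{-3})$.

For $v=\hat v$ we have $W_{2L}[f]\le0$, by the definition of the output. By (7), the excess $\zeta=\Phi(\hat v)-\Phi(v^*)$ then satisfies
$$\zeta\le\sqrt{\epsilon\zeta}/10+O(n^{-3}).$$
Since $\epsilon\ge1/n$, this gives $\zeta\le\epsilon/3=\epsilon\Phi(v^*)$. ∎

## C Proof of Theorem 4

We use two known facts.

- **Sparse recovery** [Candès et al., 2006; Baraniuk et al., 2008]. For $2m\le n$, there are a sign matrix $P$ with $O(mL)$ rows and a map $\mathrm{Dec}$ such that $\|f-\mathrm{Dec}(Pf)\|\le C\|f-g\|_1/\sqrt m$ for every $f\in\mathbb R^n$ and every $2m$-sparse $g$.
- **Inner products.** Let $H$ be a uniform $m\times n$ sign matrix. For fixed $x,q$ and $1\le t\le m$, Bernstein's inequality [Vershynin, 2018, Section 2.8] gives, with probability at least $1-2e^{-t}$,
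$$\big|\langle Hx,Hq\rangle/m-\langle x,q\rangle\big|\le C\|x\|\|q\|\sqrt{t/m}.\tag{8}$$

Choose sufficiently large constants $C_1,C_2,C_3$, in this order. Put
$$D=\lceil C_1dL\rceil,\qquad m=\lceil C_3L^2\sqrt{nd}/\epsilon\rceil.$$
Since $d\le n$, we have $m\ge CDL$. If $2m>n$, simply store the sample.

**The summary.** Draw $H$ independently of the signs in Section 4.2. Let $Z$ be the matrix with rows $z_i$, and let $\Pi_j$ be the coordinate projection onto $I_j$. Maintain
$$\sum_iz_i,\qquad Z^\top Z,\qquad P\Pi_jZ,\qquad H\Pi_jZ\qquad(0\le j<2L).$$
These take $O(mdL^3)$ bits in total, as claimed. Since $A=\mathbf 1\bar z^\top-Z$, they determine $\|v\|$, $P\Pi_jv$ and $H\Pi_jv$ for every $v=Aw$.

**The estimator.** On level $j$, let $f=2^j\Pi_jv$, $f'=\mathrm{Dec}(Pf)$ and $q=f-f'$. The summary determines $f'$ and $Hq$. We can therefore compute
$$\tau=\frac{C_2\sqrt L\,\|Hq\|}m,\qquad \hat v^{(j)}=2^{-j}\Big(f'+\frac{H^\top Hq}m-\tau\mathbf 1\Big).$$
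Estimate $\Phi(v)$ by the right side of (1), with $\hat v^{(j)}_i$ in place of $v_i$ on level $j$.

**Error for a fixed vector.** Fix a level $j$ and a vector $v=Aw\ne0$, and put $U=\|v_+\|$. Call $i$ *heavy* if $2^j|v_i|>\|v\|_1/m$.

The expected number of heavy indices in $I_j$ is at most $m$. The values $|f_i|$ at the other indices are independent, are at most $\|v\|_1/m$, and have expected sum at most $\|v\|_1$. By Chernoff's inequality, except with probability $2e^{-m/3}$, the vector $f$ is within $\ell_1$ distance $2\|v\|_1$ of a $2m$-sparse vector. Sparse recovery and Lemma 1 then give
$$\|q\|\le CU\sqrt{n/m}.$$

The vector $q$ is independent of $H$. Let $e=H^\top Hq/m-q$. Apply (8) with $t=2D\ln(5n)$, both to $x=q$ and to $\frac12$-nets of the unit spheres on all sets of $\min\{D,n\}$ coordinates. These nets have at most $(5n)^D$ points in total. Except with probability $O(e^{-D})$, we obtain two conclusions:

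- $\|q\|/2\le\|Hq\|/\sqrt m\le2\|q\|$.
- Every set of at most $D$ coordinates of $e$ has norm at most $C\|q\|\sqrt{DL/m}\le\tau\sqrt D$.

Consequently, the set $\mathcal O=\{i:|e_i|>\tau\}$ has fewer than $D$ elements, and $\|e_{\mathcal O}\|\le\tau\sqrt D$. By the choice of $C_3$,
$$\tau\sqrt D\le\frac{CC_2U\sqrt{nDL}}m\le\frac{\epsilon U}{56L}.$$

For $i\in I_j$ we have $\hat v_i^{(j)}=v_i+2^{-j}(e_i-\tau)$. Put $\Delta_i=2^j\big(\varphi(\hat v_i^{(j)})-\varphi(v_i)\big)$. We bound $\sum_{i\in I_j}\sigma_{ji}\Delta_i$ in two parts.

If $i\notin\mathcal O$, then $v_i-2^{1-j}\tau\le\hat v_i^{(j)}\le v_i$, so $|\Delta_i|\le4\tau(v_i)_+$. The signs $\sigma_{ji}$ are independent of $I_j$ and $H$. By Hoeffding's inequality, except with probability $2e^{-D}$,
$$\Big|\sum_{i\in I_j\setminus\mathcal O}\sigma_{ji}\Delta_i\Big|\le4\tau U\sqrt{2D}.$$

If $i\in\mathcal O$, then $|e_i-\tau|\le2|e_i|$, so $|\Delta_i|\le4(v_i)_+|e_i|+4e_i^2$. These terms sum to at most $4\tau U\sqrt D+4\tau^2D$.

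The error on level $j$ is thus at most $14\tau U\sqrt D\le\epsilon U^2/(4L)$. Over all $2L$ levels, the estimator differs from the right side of (1) by at most $\epsilon\Phi(v)/2$, except with probability $O(Le^{-D})$.

**All classifiers.** The stored moments determine the seminorm $\|Aw\|$. Choose from them, deterministically, an $n^{-3}$-net of $\{w:\|Aw\|=1\}$ in this seminorm, with at most $(3n^3)^d$ points. The net is independent of the random tape. By the choice of $C_1$ and a union bound, with probability at least $0.9$ the identity (1) holds and every net point is estimated within a factor $1\pm\epsilon/2$.

If $\|Aw\|=0$, return zero. Otherwise scale $w$ so that $\|Aw\|=1$, and use the estimate at a nearest net point $w'$. By Lemma 1,
$$\big|\sqrt{\Phi(Aw)}-\sqrt{\Phi(Aw')}\big|\le n^{-3}\le2n^{-5/2}\sqrt{\Phi(Aw)}.$$
Since $\epsilon\ge1/n$, undoing the scaling and dividing by $n$ gives $\widehat{\rm SV}(w)$ within a factor $1\pm\epsilon$. ∎
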